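\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumitem,hyperref}
\setlist{itemsep=0pt}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sub}{\mathrm{sub}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\trace}{trace}

\begin{document}

\title{Divergence-independent principal features\\ for nearly log-concave measures}
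\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We approximate a measure $\d\pi\propto\ell\,\d\mu$ on $\R^d$ by replacing $\ell$ with a function of $r$ linear features, and we ask how the best features depend on the divergence that measures the error. Suppose that, for some $a\le0$ and $b>1$, the tempered measures $\ell^a\mu$ and $\ell^b\mu$ are log-concave up to a bounded factor. We prove that once the optimal squared Hellinger error of a subspace is below a threshold, its optimal errors in all Amari $\alpha$-divergences with $a<\alpha<b$ agree up to constant factors. The threshold and the factors depend only on $a$, $b$, $\alpha$ and the bounded factor, and not on $d$, $r$ or the subspace. In this regime, features that are optimal for one of these divergences are quasi-optimal for the others, and one explicit profile function serves any compact range of these orders. When $\mu$ and $\ell$ are log-concave, every $\alpha>0$ is covered. Under a subspace Poincar\'e inequality, the usual gradient diagnostic matrix then certifies the $\chi^2$-divergence (if $b>2$) and the reverse Kullback--Leibler divergence (if $a<0$). For Gaussian $\mu$ and $a<0$ we obtain a two-sided certificate that needs no samples from $\pi$. The equivalence fails for every $\alpha\notin[a,b]$, and the threshold cannot be removed.
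\end{abstract}

{\small\textbf{\textit{Keywords---}} Amari $\alpha$-divergences, Bayesian inference, dimension reduction, importance sampling, log-concavity.}

\section{Introduction}

A common way to make sampling tractable in high dimension is to replace the target by a measure that departs from a simple reference in only a few directions. What counts as a good replacement depends on its use. The Hellinger distance controls errors in expectations. Variational inference minimizes the reverse Kullback--Leibler (KL) divergence. The cost of importance sampling is governed by the KL and $\chi^2$-divergences \cite{APSS,CD}. This paper asks whether these criteria call for different directions.

Let $\d\pi\propto\ell\,\d\mu$ be a probability measure on $\R^d$, and let $U_r\in\R^{d\times r}$ have orthonormal columns. We consider approximations
\begin{equation}\label{eq:ridge}
\d\widetilde\pi_r(x)\propto\widetilde\ell_r(U_r^\trans x)\,\d\mu(x),
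\end{equation}
with \emph{features} $U_r^\trans x$ and \emph{profile function} $\widetilde\ell_r$. The error of the features in the Amari divergence of order $\alpha$ is
\[
\err_\alpha(U_r)=\inf_{\widetilde\ell_r}D_\alpha(\pi\,\|\,\widetilde\pi_r).
\]
Up to normalization, $\alpha=0,\frac12,1,2$ give the reverse KL, squared Hellinger, KL and $\chi^2$-divergences.

Zahm et al.~\cite{ZCLSM} and Cui and Tong \cite{CT} bounded $\err_1$ and $\err_{1/2}$ in terms of the \emph{diagnostic matrix}
\[
H=\int\nabla\ln\ell\,(\nabla\ln\ell)^\trans\,\d\pi .
\]
Li, Marzouk and Zahm \cite{LMZ} set out to understand how the divergence affects the features and the profile. They found the optimal profile for every $\alpha$. For $0<\alpha\le1$ they derived upper bounds on $\err_\alpha$, all of which are minimized by the leading eigenvectors of $H$. Two questions remained. First, this universality is a property of the bounds, and does not compare the minimizers of the errors themselves. Second, the method reaches neither $\alpha=0$ nor $\alpha>1$. For $\alpha>1$, the Sobolev inequalities it would need are false even for Gaussian $\mu$ \cite[\S3.4]{LMZ}.

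For $0<\alpha<1$ the first question is elementary, because all these divergences are comparable to the squared Hellinger distance. The difficulty lies at $\alpha\ge1$ and $\alpha\le0$, where the error can be dominated by rare events that the Hellinger distance hardly sees.

Our main result answers both questions for nearly log-concave models. Assume that for some $a\le0$ and $b>1$ the densities of $\ell^a\mu$ and $\ell^b\mu$ are within a factor $e^\omega$ of log-concave functions. Theorem~\ref{thm:main} implies that for each $\alpha\in(a,b)$ there is a constant $C=C(a,b,\alpha)$ such that, for all $d$, $r$ and $U_r$,
\begin{equation}\label{eq:intro}
C^{-1}\,\err_{1/2}(U_r)\le\err_\alpha(U_r)\le Ce^{6\omega}\,\err_{1/2}(U_r)
\qquad\text{whenever }\ \err_{1/2}(U_r)\le C^{-1}e^{-6\omega}.
\end{equation}
In this regime, features that are optimal for one order in $(a,b)$ are optimal up to a constant factor for every other (Corollary~\ref{cor:features}). The theorem also gives a single approximating measure that is quasi-optimal for a whole range of $\phi$-divergences at once. No functional inequality and no smoothness are required. If $\mu$ and $\ell$ are log-concave, then \eqref{eq:intro} holds for all $\alpha>0$ with $\omega=0$ and a constant depending only on $\alpha$.

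The restrictions in \eqref{eq:intro} are necessary. For every $\alpha\notin[a,b]$ there are Gaussian-reference examples in which the Hellinger-optimal feature has infinite $\alpha$-error although another feature has finite error (Proposition~\ref{prop:sharp}). The threshold cannot be dropped, and the constant must grow exponentially in $\omega$.

It follows from \eqref{eq:intro} that any sufficiently small Hellinger certificate is a certificate for all orders in $(a,b)$. Under a subspace Poincar\'e inequality, the spectrum of $H$ therefore controls the $\chi^2$-divergence when $b>2$ and the reverse KL divergence when $a<0$ (Corollary~\ref{cor:H}). For Gaussian $\mu$ and $a<0$, Theorem~\ref{thm:self} shows that the error is comparable to the mean of a bounded statistic under a reduced model. Thus it can be certified without sampling the target.

Section~\ref{sec:setup} sets up the problem and introduces the new profile function. Section~\ref{sec:main} states the equivalence theorem and its limits, and Section~\ref{sec:cert} derives the certificates. Section~\ref{sec:bayes} treats Bayesian inverse problems and rare events. We discuss related work in Section~\ref{sec:lit}. The longer proofs are in Appendix~\ref{app}.

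\section{A common profile function for many divergences}\label{sec:setup}

\subsection{Notation}

\textbf{Divergences.} For a convex $\phi\ge0$ with $\phi(1)=0$ and probability densities $u,v$, let $D_\phi(u\|v)=\int v\,\phi(u/v)$. Where $v=0$, the integrand is $u\lim_{t\to\infty}\phi(t)/t$. The Amari divergence $D_\alpha$ corresponds to
\[
\phi_\alpha(t)=\frac{t^\alpha-1-\alpha(t-1)}{\alpha(\alpha-1)},
\]
defined by continuity at $\alpha=0,1$. We write $\err_\phi(U_r)$ for the infimum of $D_\phi(\pi\|\widetilde\pi_r)$ over \eqref{eq:ridge}. Convexity of $\alpha\mapsto t^\alpha$ gives the standard facts
\begin{equation}\label{eq:mono}
\alpha\mapsto\alpha\phi_\alpha(t)\ \text{ is non-decreasing},\qquad
\alpha\mapsto(1-\alpha)\phi_\alpha(t)\ \text{ is non-increasing}.
\end{equation}

\noindent\textbf{Conditional measures.} The reference $\mu$ has Lebesgue density $\rho$. The function $\ell\ge0$ is finite and measurable, and we normalize it so that $\int\ell\,\d\mu=1$. No algorithmic quantity below depends on this normalization. For $0\le r\le d$ we write $x=U_r\theta+U_\perp z$, where $[U_r,U_\perp]$ is orthogonal. The affine subspace on which $\theta$ is fixed is the \emph{fiber} over $\theta$. Let $\mu_\theta$ be the conditional law of $\mu$ on this fiber, let $\mu_\theta(f)=\int f\,\d\mu_\theta$, and let $\pi_r$ be the law of $\theta$ under $\pi$.

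The optimal profile of \cite[Theorem~2.1]{LMZ} is $\mu_\theta(\ell^\alpha)^{1/\alpha}$ for $\alpha\ne0$ and $\exp\mu_\theta(\ln\ell)$ for $\alpha=0$. We denote the resulting measure by $\pi^\opt_{\alpha,r}$. For $\pi_r$-almost every $\theta$, define
\begin{equation}\label{eq:fiber}
L=\frac{\ell}{\mu_\theta(\ell)},\qquad m_s(\theta)=\mu_\theta(L^s),\qquad \eps_\theta=\Var_{\mu_\theta}\big(\sqrt L\big),
\end{equation}
with $0^0=1$. Then $m_0=m_1=1$, and $m_s\ge1$ for $s\notin(0,1)$. We will compare all errors with
\[
\eps(U_r)=\int\eps_\theta\,\d\pi_r(\theta)=\E_{X\sim\mu}\Big[\Var\big(\sqrt{\ell(X)}\mid U_r^\trans X\big)\Big]\in[0,1].
\]
The next proposition collects known or elementary properties of this quantity. Here $C_2^\sub(\mu)$ is the subspace Poincar\'e constant of \cite{LMZ}: the least $C$ with $\Var_{\mu_\theta}(f)\le C\mu_\theta(\|U_\perp^\trans\nabla f\|^2)$ for all $U_r$, $\theta$ and $f$. Whenever $H$ appears, $\ell$ is assumed positive and $\mathcal C^1$, and $H$ finite.

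\begin{proposition}\label{prop:eps}
For any $\mu$, $\ell$ and $U_r$, the number $\eps=\eps(U_r)$ satisfies:
\begin{enumerate}[label=(\roman*)]
\item $2\eps\le\err_{1/2}(U_r)\le4\eps$, and $\err_\alpha(U_r)\ge\eps/\max\{\alpha,1-\alpha\}$ for all $\alpha\in\R$;
\item $\eps=\E\big[\big(1-\sqrt{\ell(X')/\ell(X)}\,\big)_+^2\big]$, where $X\sim\pi$ and, given $X$, $X'\sim\mu_\theta$ with $\theta=U_r^\trans X$;
\item $\eps\le\frac14C_2^\sub(\mu)\trace(U_\perp^\trans HU_\perp)$.
\end{enumerate}
\end{proposition}

\subsection{Nearly log-concave models}

We call a $[0,\infty]$-valued function log-concave if it is an increasing limit of finite log-concave functions, and we set $0\cdot\infty=0$.

\begin{definition}
For $\omega\ge0$, a function $f$ is \emph{$\omega$-log-concave} if $f\le f_0\le e^\omega f$ for some log-concave function $f_0$.
\end{definition}

Pr\'ekopa's theorem \cite{Prekopa} states that integrating a log-concave function over some of its variables gives a log-concave function. By truncation and monotone convergence, it also holds for infinite values. Hence $\omega$-log-concavity is preserved, with the same $\omega$, by marginalization. It is also preserved by restriction to affine subspaces, by positive multiples and by weighted geometric means.

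\begin{assumption}\label{ass}
There are $a\le0$, $b>1$ and $\omega\ge0$ such that $\ell^a\rho$ and $\ell^b\rho$ are $\omega$-log-concave. If $a<0$, we also require $\ell>0$.
\end{assumption}

Taking geometric means shows that $\ell^s\rho$ is then $\omega$-log-concave for all $s\in[a,b]$. We do not assume that these functions are integrable. The assumption holds in the following cases.
\begin{itemize}
\item If $\rho$ and $\ell$ are log-concave, take $a=0$, $\omega=0$ and any $b>1$. This covers Gaussian, Laplace and uniform references, combined with linear-Gaussian, logistic or log-linear Poisson likelihoods, or with indicators of convex sets.
\item If $-\nabla^2\ln\rho\succeq RI$ and $-K_-I\preceq-\nabla^2\ln\ell\preceq K_+I$, with $0<K_-<R$ and $K_+>0$, take $a=-R/K_+$, $b=R/K_-$ and $\omega=0$.
\item Multiplying $\rho$ or $\ell$ by a function bounded away from $0$ and $\infty$ changes only $\omega$. The target may therefore be multimodal.
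\item Suppose that for $s=a,b$ the function $\Phi=-\ln(\ell^s\rho)$ is the sum of a finite $R$-strongly convex function and a $\Lambda$-Lipschitz function. Then $\omega=\Lambda^2/(2R)$ works. Indeed, since $\frac R2t^2-\Lambda t\ge-\omega$, at each $x_0$ there is an affine minorant of $\Phi$ with value $\Phi(x_0)-\omega$. The supremum of these minorants is convex and within $\omega$ of $\Phi$. In particular, any Lipschitz log-likelihood is allowed for a Gaussian reference.
\end{itemize}

\subsection{The Gini profile}

Call a pair $(p,q)$ \emph{admissible} if $1<q<b$ and either $p=0$ or $a<p<0$. For such a pair, define
\begin{equation}\label{eq:gini}
\ell_r^\star(\theta)=\left(\frac{\mu_\theta(\ell^q)}{\mu_\theta(\ell^p)}\right)^{\frac1{q-p}},\qquad
\d\pi_r^\star(x)\propto\ell_r^\star(U_r^\trans x)\,\d\mu(x).
\end{equation}
This is a conditional Gini mean of $\ell$ \cite{Gini}. For $p=0$ it is the optimal profile of order $q$. For $p<0$ it guards against both very large and very small density ratios.

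Let $\psi=\phi_q$ if $p=0$ and $\psi=\phi_p+\phi_q$ if $p<0$. We call $\phi$ \emph{regular} if
\begin{equation}\label{eq:regular}
k_1\phi_{1/2}\le\phi\le k_2\psi\qquad\text{for some }k_1,k_2>0 .
\end{equation}
This holds for every convex $\phi$ that is $\mathcal C^2$ near $1$, has $\phi(1)=\phi'(1)=0<\phi''(1)$, and is $O(t^p)$ at $0$ and $O(t^q)$ at infinity. In particular $\phi_\alpha$ is regular for $p\le\alpha\le q$, except when $\alpha=p=0$. The Jensen--Shannon and Le Cam divergences are always regular.

\section{Equivalence of divergences for linear feature maps}\label{sec:main}

\subsection{A tail inequality for density ratios}

Our main tool says that a ratio of nearly log-concave functions cannot hide large values on a small event. Every moment of order less than one on that event is at most a constant times its probability.

\begin{lemma}\label{lem:tail}
Let $f,g$ be $\omega$-log-concave on $\R^n$, with $f$ a probability density. Regard $w=g/f$ as a random variable under the law with density $f$. Let $0<\beta<1$ and $c_\beta=(1-\beta)e^{-2\omega}/16$.
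\begin{enumerate}[label=(\roman*)]
\item If $\P(w\ge\frac12)\ge\frac12$ and $\P(w>2)\le c_\beta$, then
\[
\E\big[w^\beta\one_{\{w>2\}}\big]\le\frac{4e^{3\omega}}{1-\beta}\,\P(w>2).
\]
\item If $w\ge1$ and $\E\min\{1,w-1\}\le c_\beta$, then
\[
\E[w^\beta]\le1+\frac{5e^{3\omega}}{1-\beta}\,\E\min\{1,w-1\}.
\]
\end{enumerate}
\end{lemma}

The proof rests on one observation. For log-concave $f$ and $g$, the function $t\mapsto\int\min\{g,e^tf\}$ is log-concave. If it is nearly flat at one threshold, then it cannot grow quickly at any larger one. Applying the lemma on a single fiber gives the following bound.

\begin{lemma}\label{lem:fiber}
Let $(p,q)$ be admissible. Suppose that the restrictions of $\ell^a\rho$ and $\ell^b\rho$ to the fiber over $\theta$ are $\omega$-log-concave. Then, with $C=C(a,b,p,q)$,
\[
\min\big\{1,\ \max\{m_p(\theta),m_q(\theta)\}-1\big\}\le Ce^{3\omega}\,\eps_\theta .
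\]
\end{lemma}

\subsection{The equivalence theorem}

Lemma~\ref{lem:fiber} says nothing about the rare fibers on which $\eps_\theta$ is large, and these could dominate the error. To control them, we show that the error of $\pi_r^\star$ is governed by a ratio of two $\omega$-log-concave functions of $\theta$. We then apply Lemma~\ref{lem:tail} a second time, in the space of features.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds and $(p,q)$ is admissible. There is a constant $C$, depending only on $(a,b,p,q)$, with the following property. For all $0\le r\le d$ and all $U_r$ with $\eps(U_r)\le C^{-1}e^{-6\omega}$, the measure $\pi_r^\star$ in \eqref{eq:gini} is well defined, and every $\phi$ satisfying \eqref{eq:regular} obeys
\begin{equation}\label{eq:main}
2k_1\,\eps(U_r)\ \le\ \err_\phi(U_r)\ \le\ D_\phi(\pi\,\|\,\pi_r^\star)\ \le\ Ck_2e^{6\omega}\,\eps(U_r).
\end{equation}
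\end{theorem}

Every compact subset of $(a,b)$ consists of regular orders for some admissible pair. So \eqref{eq:intro} follows from \eqref{eq:main} and Proposition~\ref{prop:eps}(i). Since the comparison holds for each subspace, it passes to the minimizers.

\begin{corollary}\label{cor:features}
Suppose Assumption~\ref{ass} holds and $\alpha,\alpha'\in(a,b)$. There is $C=C(a,b,\omega,\alpha,\alpha')$ such that, for all $A\ge1$ and all $U_r$ with $\err_{\alpha'}(U_r)\le C^{-1}$,
\[
\err_{\alpha'}(U_r)\le A\inf_{V_r}\err_{\alpha'}(V_r)
\quad\Longrightarrow\quad
\err_\alpha(U_r)\le CA\inf_{V_r}\err_\alpha(V_r).
\]
The infima are over all matrices with the same number $r$ of orthonormal columns.
\end{corollary}

\begin{remark}[The profile must change]
Theorem~\ref{thm:main} does not say that every Hellinger-accurate approximation is $\chi^2$-accurate. Let $\mu$ be standard Gaussian on $\R^2$, let $\ell\propto\one_B$ with $B=\{x_1+tx_2\le0\}$ and $t>0$, and keep the feature $x_1$. Then $\eps\to0$ as $t\to0$. The usual profile $\mu_\theta(B)$ is positive everywhere, so
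\[
\chi^2(\pi\,\|\,\pi^\opt_{1,1})=\frac1{\mu(B)^2}\int\frac{\one_B}{\mu_\theta(B)}\,\mu(B)\,\d\mu-1=\frac1{\mu(B)}-1=1
\]
for every $t$. By the theorem, the profile $\mu_\theta(B)^{1/2}$ has $\chi^2$-divergence $O(\eps)$.
\end{remark}

\subsection{Sharpness of the assumptions}

The interval $(a,b)$ cannot be enlarged, except possibly by its endpoints.

\begin{proposition}\label{prop:sharp}
Let $a\le0$, $b>1$ and $\alpha\notin[a,b]$. Let $\mu$ be standard Gaussian on $\R^2$ and $r=1$. There are positive $\mathcal C^1$ functions $\ell_T$ satisfying Assumption~\ref{ass} with $\omega=0$ such that, as $T\to\infty$:
\begin{enumerate}[label=(\roman*)]
\item the smaller eigenvalue of $H$ tends to $0$, and so does $\inf_{U_1}\err_{1/2}(U_1)$;
\item for large $T$, the leading eigenvector of $H$ and every Hellinger-optimal feature have $\err_\alpha=\infty$;
\item $\inf_{U_1}\err_\alpha(U_1)$ stays bounded, while for large $T$ every feature with $\err_\alpha<\infty$ has $\err_{1/2}$ bounded below by a positive constant independent of $T$.
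\end{enumerate}
\end{proposition}

Two examples with $r=0$ address the other restrictions. For the threshold, let $\mu$ be the standard exponential law and $\ell\propto e^{x/\alpha}$ with $\alpha>1$. Assumption~\ref{ass} holds for all $a,b$ with $\omega=0$, and $\eps=(2\alpha-1)^{-2}$, but $\err_\alpha=\infty$. For the dependence on $\omega$, let $\mu$ be log-concave and $\ell\propto1+(K-1)\one_B$ with $K>1$. Assumption~\ref{ass} holds with $a=0$ and $\omega=b\ln K$. As $\mu(B)\to0$, we have $\eps\to0$ and $\chi^2(\pi\|\mu)/\eps\to(\sqrt K+1)^2\ge e^{\omega/b}$.

\subsection{Extension to arbitrary behavior along the features}

The target may be far from log-concave in the retained directions and still be well behaved in the discarded ones. For standard Gaussian $\mu$ and $a<0$, for instance, the hypothesis below holds with $\omega=0$ as soon as $a^{-1}I\preceq U_\perp^\trans(\nabla^2\ln\ell)U_\perp\preceq b^{-1}I$. Orders below one are then still controlled. Higher orders are controlled after an event of probability $O(\eps)$ is removed.

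\begin{proposition}\label{prop:fiberwise}
Fix $U_r$, and suppose Assumption~\ref{ass} holds only for the restrictions to each fiber. Let $(p,q)$ be admissible. There is $C=C(a,b,p,q)$ such that the following holds when $\zeta:=Ce^{3\omega}\eps(U_r)\le1$. There is a set $G\subset\R^r$ such that, if $\pi_G$ and $\widetilde\pi_G$ denote $\pi$ and $\pi^\opt_{1,r}$ conditioned on $\{U_r^\trans x\in G\}$, then
\[
\pi_r(G^c)\le\zeta,\qquad D_q(\pi_G\,\|\,\widetilde\pi_G)\le\zeta .
\]
If $p<0$, then also $\err_\alpha(U_r)\le D_\alpha(\pi\,\|\,\widetilde\pi_G)\le\zeta/(1-\alpha)$ for all $p\le\alpha<1$.
\end{proposition}

\section{Certifiable bounds}\label{sec:cert}

\subsection{Bounds from the diagnostic matrix}

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H$. Inserting Proposition~\ref{prop:eps}(iii) into Theorem~\ref{thm:main} gives the following certificate.

\begin{corollary}\label{cor:H}
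In the setting of Theorem~\ref{thm:main}, suppose $C_2^\sub(\mu)<\infty$ and let $U_r$ contain the $r$ leading eigenvectors of $H$. If $C_2^\sub(\mu)\sum_{k>r}\lambda_k\le C^{-1}e^{-6\omega}$, then for every regular $\phi$,
\[
D_\phi(\pi\,\|\,\pi_r^\star)\le Ck_2e^{6\omega}\,C_2^\sub(\mu)\sum_{k>r}\lambda_k .
\]
\end{corollary}

In \cite{LMZ}, the divergence of order $\alpha$ is paired with the Sobolev inequality of order $1/\alpha$. Under Assumption~\ref{ass}, and for small errors, the Poincar\'e inequality suffices for all orders in $(a,b)$.

The subspace Poincar\'e constant can be infinite for log-concave references, such as products of exponential laws \cite{PWW}. Theorem~\ref{thm:main} still applies to them. Proposition~\ref{prop:eps}(ii) then expresses $\eps(U_r)$ as the mean of a $[0,1]$-valued statistic that involves neither gradients nor normalizing constants.

\subsection{A certificate without samples from the target}

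Both $H$ and the statistic just mentioned are expectations under $\pi$, the measure we are trying to sample. For Gaussian $\mu$ there is a way around this. The measure $\pi^\opt_{0,r}$ is obtained by averaging $\ln\ell$ over the discarded variables, as in \cite{CKB}. Sampling it is an $r$-dimensional problem whose potential is a Gaussian expectation. Define
\[
\delta(U_r)=\E\min\big\{1,\ (\ln\ell(X)-\ln\ell(X'))^2\big\},
\]
where $X\sim\pi^\opt_{0,r}$ and $X'$ is obtained from $X$ by redrawing $U_\perp^\trans X$ from the standard Gaussian.

A diagnostic computed under an approximation can miss regions that the approximation never visits. The next theorem rules this out under our assumption.

\begin{theorem}\label{thm:self}
Let $\mu=\mathcal N(0,I_d)$ and suppose Assumption~\ref{ass} holds with $a<0$. There is $C=C(a,b,\omega)$ such that, for all $r$ and $U_r$,
\begin{equation}\label{eq:self}
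C^{-1}\eps(U_r)\le\delta(U_r)\le C\eps(U_r).
\end{equation}
If $\delta(U_r)\le C^{-1}$, then the forward and reverse KL divergences between $\pi$ and $\pi^\opt_{0,r}$ are at most $C\delta(U_r)$. If $\ell$ is $\mathcal C^1$, then $\delta(U_r)\le2\,\E_{X\sim\pi^\opt_{0,r}}\|U_\perp^\trans\nabla\ln\ell(X)\|^2$.
\end{theorem}

By Theorem~\ref{thm:main}, a small value of $\delta(U_r)$ therefore determines the optimal error in every regular divergence, up to constants. The last bound in the theorem shows that the diagnostic matrix may be evaluated under $\pi^\opt_{0,r}$ instead of $\pi$. Evaluating it under a current approximation is common practice in adaptive schemes \cite{ZCLSM,BBZSM}.

\section{Application to Bayesian inverse problems and rare events}\label{sec:bayes}

Let $\d\pi^y\propto\ell^y\,\d\mu$ be the posterior given data $y$, and let $\err_\alpha^y$ and $H^y$ be its error and diagnostic matrix. Averaging over the marginal law of the data gives the data-free matrix $H_{\mathrm{DF}}=\E_Y[H^Y]$ of \cite{CZ}. Suppose that Assumption~\ref{ass} holds for almost every $y$ with the same $(a,b,\omega)$, and let $V_r$ contain the leading eigenvectors of $H_{\mathrm{DF}}$. Then, for each $\alpha\in(a,b)$,
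\[
\E_Y\min\{1,\err^Y_\alpha(V_r)\}\le C(a,b,\alpha)\,e^{6\omega}\,C_2^\sub(\mu)\sum_{k>r}\lambda_k(H_{\mathrm{DF}}).
\]
Indeed, Theorem~\ref{thm:main} gives $\min\{1,\err_\alpha\}\le Ce^{6\omega}\eps$ with no threshold, and we can average Proposition~\ref{prop:eps}(iii) over $Y$. When $b>2$, features computed before seeing the data thus control the variance of importance weights for most data sets.

In rare event simulation, $\ell$ is the indicator of a failure set $B$. Gradient-based dimension reduction is applied after smoothing this indicator \cite{UPMS}. Theorem~\ref{thm:main} applies without smoothing when $B$ is convex, $\mu$ is log-concave and $\mu(B)>0$. Proposition~\ref{prop:eps}(ii) becomes $\eps(U_r)=\P(X'\notin B)$, where $X$ is drawn from $\mu$ conditioned on $B$ and $X'$ redraws its discarded coordinates from $\mu_\theta$. Take $(a,b,p,q)=(0,3,0,2)$. With the proposal $\pi_r^\star$, the one-sample importance sampling estimator of $\mu(B)$ has relative variance
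\[
\chi^2(\pi\,\|\,\pi_r^\star)\le C\,\P(X'\notin B)\qquad\text{whenever }\P(X'\notin B)\le C^{-1}.
\]
Here $C$ is an absolute constant, independent of the dimension and of $\mu(B)$.

\section{Connection to broader literature}\label{sec:lit}

The closest work is \cite{LMZ}, which builds on \cite{ZCLSM,CT}. Its bounds hold for arbitrary smooth $\ell$ and at all error levels, for $0<\alpha\le1$. Ours need Assumption~\ref{ass} and a small error. In return they are two-sided and reach beyond that range of orders. The dimensional inequalities of \cite{LCLMZ} sharpen the KL and Hellinger bounds for Gaussian references and also give a KL lower bound from second moments. For linear Gaussian models, Spantini et al.~\cite{Spantini} and Carere and Lie \cite{CL} showed that one low-rank covariance update is exactly optimal for several divergences at once. Corollary~\ref{cor:features} is a counterpart, up to constants, for non-Gaussian models. We are not aware of an earlier dimension-free comparison of the errors $\err_\alpha(U_r)$ across $\alpha\ge1$ and $\alpha\le0$ in this generality.

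Bounds on the KL divergence by the Hellinger distance are classical in nonparametric statistics. They assume tail conditions on the density ratio; see Wong and Shen \cite{WS} and, recently, Kaji \cite{Kaji}. Lemma~\ref{lem:tail} derives such a condition from convexity. Distances between isotropic log-concave or convex measures have also been compared, with dimension-dependent constants; see \cite{MP} and its references.

Lemma~\ref{lem:tail} is a two-function version of a known argument. For convex $V$ and log-concave $\mu$, Pr\'ekopa's theorem shows that $t\mapsto\mu(V\le t)$ is log-concave. This controls the lower tail of $V$ at the scale of its standard deviation, as in the small deviation inequalities of Paouris and Valettas \cite{PV1,PV2}. For Gaussian $\mu$, Chen \cite{Chen} proved that $s\mapsto s^{-1}\ln\E e^{sV}$ is convex. His result gives sharp comparisons between R\'enyi orders when $r=0$, $\mu$ is Gaussian and $\ell$ is log-concave. Our contributions are the comparison for every subspace after optimizing the profile, its validity for general nearly log-concave models, and the use of the Gini profile. The identity in Proposition~\ref{prop:eps}(ii) is a form of Jansen's formula from sensitivity analysis \cite{Jansen}.

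\section{Conclusion}

For nearly log-concave models and small errors, the choice among the $\alpha$-divergences with $a<\alpha<b$ affects the profile function but changes the quality of the features only by a constant factor. Features may therefore be selected with the most convenient of these criteria, and then used in an algorithm that requires a more demanding one.

We have not optimized the constants, and the endpoint orders $a$ and $b$ are not covered by Theorem~\ref{thm:main}. Corollary~\ref{cor:features} transfers quasi-optimality between divergences, but does not give an algorithm for finding optimal features. Finally, Theorem~\ref{thm:self} uses the Gaussian reference to make $\pi^\opt_{0,r}$ nearly log-concave. An analogous certificate for other references remains open.

\appendix
\section{Proofs}\label{app}

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $(a,b,p,q)$ and may change from line to line. We write $\eps=\eps(U_r)$.

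\subsection{Proof of Proposition~\ref{prop:eps}}

\begin{proof}
(i) We have $D_{1/2}(u\|v)=4(1-\int\sqrt{uv})$. If $\int\widetilde\ell_r\,\d\mu=1$, the Cauchy--Schwarz inequality gives
\[
\int\sqrt{\ell\,\widetilde\ell_r}\,\d\mu=\int\mu_\theta(\sqrt\ell)\sqrt{\widetilde\ell_r}\,\d\mu\le\Big(\int\mu_\theta(\sqrt\ell)^2\,\d\mu\Big)^{1/2}=\sqrt{1-\eps},
\]
with equality for $\widetilde\ell_r\propto\mu_\theta(\sqrt\ell)^2$. Hence $\err_{1/2}=4(1-\sqrt{1-\eps})\in[2\eps,4\eps]$. By \eqref{eq:mono}, $\phi_\alpha\ge\phi_{1/2}/(2\max\{\alpha,1-\alpha\})$, which gives the second claim.

(ii) Draw $\theta$ from its law under $\mu$, and then draw $X,X'$ independently from $\mu_\theta$. By symmetry,
\[
\eps=\tfrac12\E\big(\sqrt{\ell(X)}-\sqrt{\ell(X')}\big)^2=\E\big(\sqrt{\ell(X)}-\sqrt{\ell(X')}\big)_+^2 .
\]
Factor out $\ell(X)$ and change the law of $X$ from $\mu$ to $\pi$.

(iii) Apply the Poincar\'e inequality for $\mu_\theta$ to $\sqrt\ell$, and integrate over $\theta$.
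\end{proof}

\subsection{Proof of Lemma~\ref{lem:tail}}

\begin{proof}
Choose log-concave $f_0,g_0$ with $f\le f_0\le e^\omega f$ and $g\le g_0\le e^\omega g$. For $u>0$, set
\[
B(u)=\int\min\{g_0,uf_0\}\,\d x,\qquad S(u)=\int f_0\,\one_{\{g_0>uf_0\}}\,\d x .
\]
Both are finite, and $S$ is the right derivative of $B$. The function $(x,t)\mapsto\min\{g_0(x),e^tf_0(x)\}$ is a minimum of log-concave functions, so it is log-concave. By Pr\'ekopa's theorem, $t\mapsto\ln B(e^t)$ is concave. Therefore its right derivative $\eta(u)=uS(u)/B(u)$, where $u=e^t$, is non-increasing.

Let $u_0=2e^\omega$ and $\eta_0=\eta(u_0)$. For $u\ge u_0$, concavity gives $B(u)\le B(u_0)(u/u_0)^{\eta_0}$, and so
\begin{equation}\label{eq:S}
S(u)\le\frac{\eta_0B(u)}u\le S(u_0)\Big(\frac{u_0}u\Big)^{1-\eta_0}.
\end{equation}
Put $\zeta=\P(w>2)$. The comparison of $f_0,g_0$ with $f,g$ gives
\[
S(u_0)\le e^\omega\zeta,\qquad B(u_0)\ge\E\min\{w,u_0\}\ge\tfrac14,\qquad \P(w>e^\omega u)\le S(u).
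\]
Thus $\eta_0\le8e^{2\omega}\zeta\le(1-\beta)/2$. By \eqref{eq:S}, for $v\ge2e^{2\omega}$,
\[
\P(w>v)\le e^\omega\zeta\,(2e^{2\omega}/v)^{(1+\beta)/2}.
\]
This also holds for $2\le v\le2e^{2\omega}$, where the right-hand side is at least $\zeta$. Hence $\P(w>v)\le e^{3\omega}\zeta(2/v)^{(1+\beta)/2}$ for all $v\ge2$, and
\[
\E\big[w^\beta\one_{\{w>2\}}\big]=2^\beta\zeta+\int_2^\infty\beta v^{\beta-1}\P(w>v)\,\d v
\le2^\beta\zeta\Big(1+\frac{2\beta e^{3\omega}}{1-\beta}\Big)\le\frac{4e^{3\omega}}{1-\beta}\,\zeta .
\]
This proves (i). For (ii), note that $\P(w>2)\le\E\min\{1,w-1\}$ and that $w^\beta\le1+\min\{1,w-1\}+w^\beta\one_{\{w>2\}}$, and apply (i).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fiber}}

\begin{proof}
We may assume that $\eps_\theta\le ce^{-3\omega}$ for a small constant $c$, since otherwise the claim is trivial. All expectations are under $\mu_\theta$. Since $m_{1/2}\le1$ and $\eps_\theta=1-m_{1/2}^2$,
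\begin{equation}\label{eq:hellfiber}
\E(\sqrt L-1)^2=2(1-m_{1/2})\le2\eps_\theta .
\end{equation}
If $p=0$, then $m_p=1$ needs no bound. So let $(s,t)$ be either $(q,b)$ or, when $p<0$, $(p,a)$. In both cases $0<s/t<1$.

Let $f$ be the density of $\mu_\theta$. Both $f$ and $L^tf$ are $\omega$-log-concave. By \eqref{eq:hellfiber} and Chebyshev's inequality, $\P(L^t\notin[\frac12,2])\le C\eps_\theta$. Lemma~\ref{lem:tail}(i) therefore applies with $w=L^t$ and $\beta=s/t$, and gives
\[
\E\big[L^s\one_{\{L^t>2\}}\big]\le Ce^{3\omega}\eps_\theta .
\]
Next, for all $u>0$, and also for $u=0$ when $s=q$,
\[
u^s-1-s(u-1)\le C(\sqrt u-1)^2+u^s\one_{\{u^t>2\}} .
\]
On $\{u^t>2\}$ this holds because $s(u-1)>0$. The complement is $[0,2^{1/b}]$ or $[2^{1/a},\infty)$. There the left-hand side is continuous, vanishes to second order at $1$, and grows at most linearly. Setting $u=L$ and using $\E L=1$ yields $m_s-1\le Ce^{3\omega}\eps_\theta$.
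\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:features}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first inequality in \eqref{eq:main} follows from Proposition~\ref{prop:eps}(i) and \eqref{eq:regular}. The second is the definition of $\err_\phi$. We prove the third in three steps.

\medskip\noindent\textbf{Step 1: a ratio of nearly log-concave functions.} For $s\in[a,b]$, let
\[
h_s(\theta)=\int(\ell^s\rho)(U_r\theta+U_\perp z)\,\d z\in[0,\infty].
\]
Each $h_s$ is $\omega$-log-concave, and $h_1$ is the density of $\pi_r$. For $\pi_r$-almost every $\theta$, both $h_0$ and $h_1$ are positive and finite, and $h_s=m_sh_0^{1-s}h_1^s$. For an admissible pair, define
\[
M_{p,q}=m_p^{\frac{q-1}{q-p}}\,m_q^{\frac{1-p}{q-p}},\qquad\text{so that}\quad 1\le M_{p,q}\le\max\{m_p,m_q\}.
\]
The two exponents sum to $1$, and the corresponding average of $p$ and $q$ equals $1$. Hence
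\begin{equation}\label{eq:ratio}
M_{p,q}\,h_1=h_p^{\frac{q-1}{q-p}}\,h_q^{\frac{1-p}{q-p}}\qquad\pi_r\text{-almost everywhere}.
\end{equation}
The right-hand side is $\omega$-log-concave.

\medskip\noindent\textbf{Step 2: the mean of $M_{p,q}$.} Let $q'=(q+b)/2$. Let $p'=0$ if $p=0$, and $p'=(p+a)/2$ otherwise. The pair $(p',q')$ is admissible. Write
\[
\ln M_{p,q}=\sigma_{p,q}\Big(\frac{\ln m_q}{q-1}+\frac{\ln m_p}{1-p}\Big),\qquad
\sigma_{p,q}=\Big(\frac1{q-1}+\frac1{1-p}\Big)^{-1}.
\]
The function $s\mapsto\ln m_s$ is convex and vanishes at $s=1$. So the bracket in the first formula does not decrease when $(p,q)$ is replaced by $(p',q')$. Therefore
\[
M_{p,q}\le M_{p',q'}^{\,\beta},\qquad\beta=\sigma_{p,q}/\sigma_{p',q'}<1 .
\]
Lemma~\ref{lem:fiber} for the pair $(p',q')$, integrated against $\pi_r$, gives
\[
\int\min\{1,M_{p',q'}-1\}\,\d\pi_r\le Ce^{3\omega}\eps .
\]
Suppose that $\eps\le ce^{-6\omega}$ with $c$ small. By \eqref{eq:ratio} for $(p',q')$, Lemma~\ref{lem:tail}(ii) applies with $f=h_1$ and $w=M_{p',q'}$. (If $r=0$, the last display is already enough.) Writing $M=M_{p,q}$, we obtain
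\begin{equation}\label{eq:Mbar}
\overline M:=\int M\,\d\pi_r\le1+Ce^{6\omega}\eps\le2 .
\end{equation}

\medskip\noindent\textbf{Step 3: the divergences of $\pi_r^\star$.} By \eqref{eq:Mbar}, $m_p$ and $m_q$ are finite $\pi_r$-almost everywhere. We have $\ell_r^\star=\mu_\theta(\ell)J$, where $J=(m_q/m_p)^{1/(q-p)}$. On fibers with $\mu_\theta(\ell)=0$, which can occur only if $a=p=0$, we have $\ell_r^\star=0$. With respect to the measure $\d\pi_r(\theta)\,\d\mu_\theta$, the density of $\pi$ is thus $L$, and that of $\pi_r^\star$ is $J/Z_\star$, where $Z_\star=\int J\,\d\pi_r$.

Since $m_p,m_q\ge1$, we have $M^{-1/(q-1)}\le J\le M$. By Jensen's inequality,
\[
\overline M^{\,-1/(q-1)}\le Z_\star\le\overline M .
\]
In particular $\pi_r^\star$ is well defined. Direct substitution shows that $m_qJ^{1-q}=m_pJ^{1-p}=M$. Hence, for $s=q$ and, when $p<0$, for $s=p$,
\[
1+s(s-1)D_s(\pi\,\|\,\pi_r^\star)=Z_\star^{s-1}\int m_sJ^{1-s}\,\d\pi_r=Z_\star^{s-1}\,\overline M .
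\]
The right-hand side is at most $\overline M^{\,q}$ for $s=q$, and at most $\overline M^{\,(q-p)/(q-1)}$ for $s=p$. By \eqref{eq:Mbar}, $D_\psi(\pi\|\pi_r^\star)\le Ce^{6\omega}\eps$. Finally $D_\phi\le k_2D_\psi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:features}]
Constants here depend on $(a,b,\omega,\alpha,\alpha')$. Choose an admissible pair for which both orders are regular. By Proposition~\ref{prop:eps}(i), $\eps(U_r)\le C\err_{\alpha'}(U_r)$, so we may assume that Theorem~\ref{thm:main} applies to $U_r$. It then also applies to every $V_r$ with $\eps(V_r)\le\eps(U_r)$. This gives $\inf\err_{\alpha'}\le C\inf\eps$. Therefore
\[
\err_\alpha(U_r)\le C\eps(U_r)\le C\err_{\alpha'}(U_r)\le CA\inf_{V_r}\eps(V_r)\le CA\inf_{V_r}\err_\alpha(V_r).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Let $s=b$ if $\alpha>b$, and $s=(a+\alpha)/2$ if $\alpha<a$. Then $\alpha/s>1$, and $t/s\le1$ for all $t\in[a,b]$. For $T\ge0$, define, up to normalization,
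\[
\ell_T(x)=\exp\Big(x_1+\frac{(x_2-T)_+^2}{2s}\Big).
\]
Since $t/s\le1$, the function $\ell_T^t\rho$ is log-concave for all $t\in[a,b]$.

We have $\ell_T\le\exp(x_1+x_2^2/(2b))$, and $b>1$. By dominated convergence, $\sqrt{\ell_T}\to e^{x_1/2}$ in $L^2(\mu)$, and $H\to\mathrm{diag}(1,0)$. Let $u$ be a unit feature vector and $v$ a unit vector orthogonal to it. For the likelihood $e^{x_1}$, a Gaussian integral gives $\eps(u)=1-e^{-v_1^2/4}$. Conditional expectations are $L^2$ contractions, so for $\ell_T$,
\begin{equation}\label{eq:limit}
\eps(u)\to1-e^{-v_1^2/4}\qquad\text{uniformly in }u .
\end{equation}
This proves (i).

If $v_2^2>s/\alpha$, then $\mu_\theta(\ell_T^\alpha)=\infty$ on every fiber. In that case $\int\ell_T^\alpha\,\widetilde\ell_r^{\,1-\alpha}\,\d\mu=\infty$ for every profile, and $\err_\alpha(u)=\infty$. The leading eigenvector of $H$ has $v_2^2\to1$. By \eqref{eq:limit}, so does every Hellinger-optimal feature. This proves (ii).

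For $u=e_2$, the KL-optimal profile gives $\err_\alpha(e_2)\le D_\alpha(\mathcal N(1,1)\,\|\,\mathcal N(0,1))<\infty$ for all $T$. Any $u$ with $\err_\alpha(u)<\infty$ has $v_1^2\ge1-s/\alpha>0$. Now (iii) follows from \eqref{eq:limit} and Proposition~\ref{prop:eps}(i).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fiberwise}}

\begin{proof}
Let $G=\{\theta:\max\{m_p,m_q\}\le2\}$. Lemma~\ref{lem:fiber} uses only the restrictions to the fibers. It gives
\[
\pi_r(G^c)\le Ce^{3\omega}\eps,\qquad\int_G(m_s-1)\,\d\pi_r\le Ce^{3\omega}\eps\quad(s=p,q).
\]
We may assume that $\pi_r(G)\ge\frac12$. With respect to $\d\pi_r\,\d\mu_\theta$, the densities of $\pi$, $\pi_G$ and $\widetilde\pi_G$ are $L$, $L\one_G/\pi_r(G)$ and $\one_G/\pi_r(G)$. Hence
\begin{align*}
1+q(q-1)D_q(\pi_G\,\|\,\widetilde\pi_G)&=\pi_r(G)^{-1}\int_Gm_q\,\d\pi_r,\\
1+p(p-1)D_p(\pi\,\|\,\widetilde\pi_G)&=\pi_r(G)^{p-1}\int_Gm_p\,\d\pi_r\qquad(p<0).
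\end{align*}
Both right-hand sides are at most $1+Ce^{3\omega}\eps$. For $p\le\alpha<1$, \eqref{eq:mono} gives $(1-\alpha)D_\alpha\le(1-p)D_p$. Finally, $\widetilde\pi_G$ has the form \eqref{eq:ridge}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:self}}

\begin{proof}
Fix $p=a/2$ and $q=(1+b)/2$, and write $M=M_{p,q}$. In this proof, constants depend on $(a,b,\omega)$. The functions $\ln(\ell^a\rho)$ and $\ln(\ell^b\rho)$ lie below affine functions. So $|\ln\ell|$ grows at most quadratically, and $\mu_\theta(\ln\ell)$ is finite. Let $\delta_\theta=\E\min\{1,(\ln\ell(X)-\ln\ell(X'))^2\}$ for independent $X,X'\sim\mu_\theta$.

\medskip\noindent\textbf{Step 1: $\delta_\theta$ and $\eps_\theta$ are comparable.} The inequality
\[
\min\{1,(\ln u-\ln u')^2\}\le C(\sqrt u-1)^2+C(\sqrt{u'}-1)^2
\]
and \eqref{eq:hellfiber} give $\delta_\theta\le C\eps_\theta$.

For the converse, we may assume that $\delta_\theta\le c$. By Fubini's theorem, there is a point $x'$ of the fiber such that $K=\ell/\ell(x')$ satisfies $\mu_\theta(\min\{1,(\ln K)^2\})\le\delta_\theta$. Then $\mu_\theta(K^b\notin[\frac12,2])\le C\delta_\theta$, and in particular $\mu_\theta(K)\ge\frac14$. Lemma~\ref{lem:tail}(i), with $w=K^b$ and $\beta=1/b$, gives $\mu_\theta(K\one_{\{K^b>2\}})\le C\delta_\theta$. Since $(\sqrt u-1)^2\le C\min\{1,(\ln u)^2\}+u\one_{\{u^b>2\}}$, we conclude that
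\[
\eps_\theta=\frac{\Var_{\mu_\theta}(\sqrt K)}{\mu_\theta(K)}\le4\mu_\theta\big((\sqrt K-1)^2\big)\le C\delta_\theta .
\]

\medskip\noindent\textbf{Step 2: a change of measure.} Let $\widetilde h=h_0\exp\mu_\theta(\ln\ell)$ and $Z_0=\int\widetilde h\,\d\theta$. Under $\pi^\opt_{0,r}$, the law $\nu$ of $\theta$ has density $\widetilde h/Z_0$, and $\delta(U_r)=\int\delta_\theta\,\d\nu$. Because $\mu$ is Gaussian, $\ln\widetilde h(\theta)$ equals, up to an additive constant, the average of $\ln(\ell\rho)(U_r\theta+U_\perp z)$ over a standard Gaussian $z$. Hence $\widetilde h$ is $\omega$-log-concave.

Let $\Delta=\ln(h_1/\widetilde h)=-\mu_\theta(\ln L)\ge0$. Jensen's inequality gives $\ln m_p\ge|p|\Delta$. Therefore
\begin{equation}\label{eq:tau}
\tau\Delta\le\ln M,\qquad\tau=\frac{|p|(q-1)}{q-p}>0 .
\end{equation}
Set $w=Mh_1/\widetilde h=Me^\Delta\ge1$. By \eqref{eq:ratio}, $w$ is a ratio of $\omega$-log-concave functions. By \eqref{eq:tau}, $e^{(1+\tau)\Delta}\le w\le M^{1+1/\tau}$. Lemma~\ref{lem:fiber} now yields
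\begin{equation}\label{eq:w}
\min\{1,\Delta\}\le\min\{1,w-1\}\le C\eps_\theta .
\end{equation}

\medskip\noindent\textbf{Step 3: proof of \eqref{eq:self}.} Write $\delta=\delta(U_r)$, and suppose first that $\delta\le c$. By \eqref{eq:w} and Step~1, $\int\min\{1,w-1\}\,\d\nu\le C\delta$. Lemma~\ref{lem:tail}(ii), with $f=\widetilde h/Z_0$ and $\beta=1/(1+\tau)$, gives
\begin{equation}\label{eq:Z0}
\frac1{Z_0}=\int e^\Delta\,\d\nu\le\int w^\beta\,\d\nu\le1+C\delta .
\end{equation}
By Jensen's inequality, $1-\eps_\theta=m_{1/2}^2\ge e^{-\Delta}$. Hence $\eps\le1-\int e^{-\Delta}\,\d\pi_r=1-Z_0\le C\delta$. If $\delta>c$, then $\eps\le1\le C\delta$ is trivial.

Conversely, \eqref{eq:w} gives $1-Z_0\le\int\min\{1,\Delta\}\,\d\pi_r\le C\eps$. If $\eps\le c$, then $Z_0\ge\frac12$, so $\d\nu/\d\pi_r=e^{-\Delta}/Z_0\le2$. Step~1 then gives $\delta\le C\eps$. If $\eps>c$, this is again trivial.

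\medskip\noindent\textbf{Step 4: the remaining claims.} Let $\delta\le c$. We have
\[
\ln\frac{\d\pi}{\d\pi^\opt_{0,r}}=\ln L+\Delta+\ln Z_0 .
\]
Integrating against $\pi^\opt_{0,r}$ shows that the reverse KL divergence equals $-\ln Z_0$, which is at most $C\delta$ by \eqref{eq:Z0}. For the forward divergence, Jensen's inequality gives $\mu_\theta(L\ln L)\le(\ln m_q)/(q-1)\le C\ln M$. Together with \eqref{eq:tau}, $Z_0\le1$, \eqref{eq:Mbar} and \eqref{eq:self}, this yields
\[
D_1(\pi\,\|\,\pi^\opt_{0,r})\le C\int\ln M\,\d\pi_r\le C\ln\overline M\le C\eps\le C\delta .
\]
Finally, the Gaussian Poincar\'e inequality gives $\delta_\theta\le2\Var_{\mu_\theta}(\ln\ell)\le2\mu_\theta(\|U_\perp^\trans\nabla\ln\ell\|^2)$. Integrating against $\nu$ completes the proof.
\end{proof}

\end{document}
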